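# The Burst Dimension: Near-Minimax Forecasting of Delayed Outcomes under Misspecified Proxy Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Early proxies can reduce the cost of waiting for a delayed outcome when the outcome depends on the instance only through the proxy. We ask how much they help without such structure. We consider online log-loss prediction of a binary outcome with adversarial instances and any number of proxies arriving at different times. The forecaster is given an arbitrary statistical model over finite alphabets, and the data may deviate from the model by a total of $\beta$ in squared Hellinger distance. We introduce the *burst dimension* of a model. Whenever $\beta$ is at least the metric entropy of the model, this dimension determines the minimax regret against the true outcome probabilities, up to factors polylogarithmic in the horizon. One forecaster, which need not be computationally efficient, attains the rate without knowing $\beta$. For smaller $\beta$ we give upper and lower bounds and show that the entropy condition cannot be dropped. As an application, suppose that the outcome distribution of each of $N$ items is an unknown Lipschitz function of the distribution of an immediate proxy. For a fixed proxy alphabet and a long enough horizon, the well-specified regret is additive in $N$ and the delay, up to logarithms, exactly when the proxy has at most three symbols.

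## 1. Introduction

A forecaster that waits $D$ rounds for each outcome can repeat one error $D$ times. With $N$ items presented in an adversarial order, its regret can be of order $D\times N$. Mann et al. (2019) showed that a proxy can reduce the scaling to $D+N$. Their theorem concerns one immediate proxy, a tabular model, and an outcome that is conditionally independent of the item given the proxy. The last condition failed on both of their datasets, and they handled the failure empirically. This leaves the question behind their work open: given what we believe about the proxies, how much of the cost of delay can be avoided?

**Motivating Example:** A service wants to predict whether a customer who accepts an offer will renew after three months. It sees an installation on the first day, usage every day, and perhaps a cancellation. Some of these signals are biased, some are informative only in aggregate, and their relation to renewal must itself be learned from delayed outcomes. Any model of them is also somewhat wrong.

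**The Problem:** Each round produces a *record* that is revealed one coordinate at a time. A *model* is any family of conditional distributions of the record given the instance. An adaptive adversary chooses the instances and may perturb the distributions within a budget $\beta$. We seek the minimax regret for each model separately.

**Proposed Solution:** We measure how long an adversary can continue the following attack. It presents one instance $n$ times in a row, while a hidden bit moves the outcome probability up or down. Nothing visible during this burst may depend on that bit or on later bits, including late feedback from earlier bursts. The adversary then starts another burst with a fresh bit. The number of bursts that the model supports is its burst dimension. The attack gives a lower bound, and our main task is to show that no other attack is much stronger.

**Contribution:** We prove three kinds of results, all for binary outcomes and finite alphabets.

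1. For every model, the burst dimension determines the minimax regret up to polylogarithmic factors once $\beta$ is at least the entropy of the model (Theorem 1). These factors do not depend on the number of instances or the alphabet sizes. The theorem also gives two-sided bounds for smaller $\beta$.
2. The entropy condition cannot be dropped. Two well-specified models with the same burst dimension can have regrets that differ by nearly a factor of the entropy (Theorem 2).
3. We bound the dimension for biased surrogates, unknown nonlinear links, and delayed conversions (Section 3). For Lipschitz links we obtain the well-specified minimax rate up to logarithms.

## 2. Formal Problem Description & Approach

Fix a horizon $T\ge2$, a delay $0\le D\le T$, and a finite instance set $\mathcal X$. A record is an element $\omega=(z_0,\dots,z_D)$ of a finite set $\Omega=\mathcal Z_0\times\dots\times\mathcal Z_D$. The outcome is a known surjective function $y:\Omega\to\{0,1\}$.

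Let $\omega^a$ be the first $a$ coordinates of $\omega$, so that $\omega^0$ is empty and $\omega^a=\omega$ for $a>D$. For a law $P$ on $\Omega$, let $P^a$ be the law of $\omega^a$.

In round $t$ the environment chooses an instance $x_t$ and a law $P_t$, using the past and private randomness, and draws $\omega_t\sim P_t$. The forecaster sees $x_1,\dots,x_t$ and the prefixes $\omega_s^{t-s}$ for $s<t$. It then predicts $p_t\in[0,1]$. The protocol of Mann et al. is the case where $z_0$ is the proxy, $z_D$ is the outcome, and the other coordinates are blank. With $v_t=P_t(y=1)$, define

$$\mathrm{Regret}_T=\sum_{t=1}^T \mathrm{KL}(v_t\,\|\,p_t).$$

Its expectation is the excess log loss over the true outcome probabilities. We identify a number in $[0,1]$ with its Bernoulli law.

A model is a nonempty family $\{P_\theta(x):\theta\in\Theta,\ x\in\mathcal X\}$ of laws on $\Omega$. Write $h(P,Q)=\|\sqrt P-\sqrt Q\|_2$ for the Hellinger distance.

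**Assumption 1 (budget $\beta$).** For some $\theta\in\Theta$, $\ \mathbb E\sum_{t=1}^T h^2(P_t,P_\theta(x_t))\le\beta$.

Every environment satisfies this for some $\beta$, and $\beta=0$ is the well-specified case. Let $\mathcal R_\beta$ be the minimax expected regret under Assumption 1. The *entropy* of the model is

$$H=1+\inf\{\ln|\Theta_0|+T\eta^2\},$$

where the infimum is over $\eta\ge0$ and finite $\eta$-nets $\Theta_0\subseteq\Theta$ for the distance $\max_x h(P_\theta(x),P_{\theta'}(x))$. In particular, $H\le1+\ln|\Theta|$.

We measure outcome probabilities on the scale $\psi(p)=\arcsin\sqrt p\in[0,\pi/2]$. Write $\psi(P)=\psi(P(y=1))$ and $\psi_\theta(x)=\psi(P_\theta(x))$. Since $h(p,q)=2\sin(|\psi(p)-\psi(q)|/2)$,

$$0.9\,|\psi(p)-\psi(q)|\le h(p,q)\le|\psi(p)-\psi(q)|.\tag{1}$$

By data processing, $0.9\,|\psi(P)-\psi(Q)|\le h(P,Q)$ also holds for laws on $\Omega$.

**Definition 1 (burst dimension).** Let $\varepsilon>0$ and $\delta\ge0$, and let $n\ge1$ be an integer. An *$(\varepsilon,\delta,n)$-burst tree* of depth $d$ assigns to each $\sigma\in\{\pm1\}^d$ a parameter $\theta(\sigma)$ and, for each $i\le d$, an instance $x_i$, a threshold $s_i\in\mathbb R$ and a law $R_i$ on $\Omega$, such that:

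- **(B1)** $x_i$ and $s_i$ depend only on $\sigma_1,\dots,\sigma_{i-1}$;
- **(B2)** for $i\le j\le d$, the marginal $R_i^{(j-i+1)n-1}$ depends only on $\sigma_1,\dots,\sigma_{j-1}$;
- **(B3)** $h(R_i,P_{\theta(\sigma)}(x_i))\le\delta$ and $\sigma_i\big(\psi_{\theta(\sigma)}(x_i)-s_i\big)\ge\varepsilon$.

The *burst dimension* $\dim(\varepsilon,\delta,n)$ is the largest depth of such a tree.

The prefix in (B2) is the longest one from burst $i$ that is visible during burst $j$. The cases $j>i$ prevent late coordinates from revealing the bits of later bursts. For deterministic outcomes without proxies, $\dim(\pi/4,0,n)$ is the Littlestone dimension for every $n\le D+1$. The dimension is always finite (Lemma 4).

For $\beta>0$, with the convention $\beta/0=\infty$, define

$$V(\beta)=\sup_{\varepsilon,\delta,n}\ \varepsilon^2\min\Big\{T,\ \frac{\beta}{\delta^2},\ n\cdot\dim(\varepsilon,\delta,n)\Big\}.\tag{2}$$

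Each round of the attack costs the forecaster about $\varepsilon^2$. The attack stops when the horizon, the budget or the tree runs out. The function $V$ is nondecreasing, and $V(\lambda\beta)\le\lambda V(\beta)$ for $\lambda\ge1$.

**Proposed Approach:** A fast module estimates the law of each record, producing the early marginals first. For each burst length $n=2^k$ we build a pool of experts that read these estimates and report the outcome probability about $2n$ rounds late. The logarithm of the pool size is controlled by the burst dimension at length $n$. Each pool is then trained on the reports of the next slower pool. Its complexity is therefore multiplied by $O(n)$ rather than by $D$.

Let $L=1+\ln T$, $K=\lceil\log_2(D+2)\rceil$, and $\mathcal S=\{2^{-i}:0\le i\le\lceil\frac12\log_2T\rceil\}$.

> **Algorithm 1: Burst Forecaster** (details in Appendices A and B)
>
> **Require:** the model, $T$ and $D$.
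> 1. Maintain estimates $Q_t$ of the record laws, with $Q_t^a$ ready by round $t+2a$.
> 2. For each accuracy $\varepsilon\in\mathcal S$:
>    - Build pools of experts at levels $0,\dots,K$. Level $0$ reports on time. Level $K$ has the single expert $\psi(Q_t)$.
>    - Give each expert at level $k+1$ an on-time version. This version runs exponential weights over the on-time versions at level $k$, using the expert's late reports as labels.
>    - Let $g_t^\varepsilon$ be the median of the on-time version at level $K$.
> 3. Intersect intervals around the $g_t^\varepsilon$ from coarse to fine, and take a point $g_t$ in the last nonempty intersection.
> 4. Predict $\sin^2 g_t$, clipped to $[1/T,1-1/T]$.

**Theorem 1.** *There are universal constants $c,C>0$ such that, for every model and every $\beta\in[0,T]$,*

$$c\,\big(\beta+V(\beta+1)\big)\ \le\ \mathcal R_\beta\ \le\ CL^9\Big(\underbrace{\beta+H}_{(a)}+\underbrace{V(\beta+H)}_{(b)}\Big).$$

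*Algorithm 1 attains the upper bound for all $\beta$ simultaneously. In particular, for $H\le\beta\le T$,*

$$\mathcal R_\beta=\widetilde\Theta\big(\beta+V(\beta)\big).$$

Tildes hide powers of $L$. The proof is in Appendix B. Term (a) pays for misspecification and estimation, as it would without delay. The timing of the feedback enters only through term (b).

The lower bound uses instance sequences that are fixed in advance and consist of bursts of one length. For $\beta\ge H$, such schedules are therefore nearly the worst case for every model. This range of $\beta$ is the one in which approximation error is at least comparable to estimation error, as when the size of a model is chosen to balance the two.

For $\beta<H$ the two bounds can differ. A synthetic task shows that this is unavoidable.

**Theorem 2.** *For all integers $N\ge2$ and $n\ge1$, there are two models with $N$ instances, one immediate binary proxy, $D=T=Nn$ and $H=\widetilde O(N)$ that have the same function $\dim(\cdot,\cdot,\cdot)$. One has $\mathcal R_0=\Omega(Nn)$, and the other has $\mathcal R_0=O(n\ln^2N)$.*

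By Theorem 1, both models have $V(1)=\widetilde O(n)$. Hence term (b) cannot be replaced by $V(\beta+1)$. In the harder model, nuisance parameters hide a weak proxy in the same way that an adversary's budget would.

## 3. Applications & Results

The proofs for this section are in Appendix D.

### 3.1 Biased Surrogates

Conditional independence can be replaced by approximate unbiasedness, for any number of proxies.

**Corollary 1.** *For each $j$ in a finite index set, let $\mathcal G_j$ be a finite class of functions $g(x,\omega^{a_j})\in[0,1]$. Suppose that for every $\theta$ and $j$, some $g\in\mathcal G_j$ satisfies $|\psi(\mathbb E_{P_\theta(x)}g)-\psi_\theta(x)|\le\rho_j$ for all $x$. Then, with $\min\emptyset=\infty$,*

$$V(\beta)\le9\beta+\sup_{\varepsilon\le1,\ n\le D+1}\varepsilon^2\min\Big\{T,\ n\min_{j:\ a_j<n,\ \rho_j\le\varepsilon/2}\log_2|\mathcal G_j|\Big\}.$$

For example, let $\mathcal G_0$ be a class of direct predictors with $a_0=\rho_0=0$, and let $\mathcal G_1$ use an immediate proxy with bias $\rho$. Then

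$$\mathcal R_\beta=\widetilde O\big(\beta+H+(D+1)\ln|\mathcal G_1|+(1+\rho^2D)\ln|\mathcal G_0|\big).$$

This interpolates between factored and direct forecasting, which is the purpose of the residual architecture of Mann et al.

### 3.2 An Unknown Link

Suppose we believe only that items with similar proxy distributions have similar outcome distributions. There are $N\ge2$ items, the proxy $z_0$ has $k+1\ge2$ symbols, the outcome is $z_D$ with $D\ge1$, and the other coordinates are blank. The model contains every table of joint laws satisfying

$$|\psi_\theta(x)-\psi_\theta(x')|\le h\big(P_\theta(x)^1,P_\theta(x')^1\big)\quad\text{for all }x,x'.$$

**Corollary 2.** *For fixed $k$ and $T\ge N(D+1)$,*

$$\mathcal R_0=\widetilde\Theta\big(N+D\max\{1,N^{1-2/k}\}\big).$$

Thus the scaling $N+D$ holds for proxies with two or three symbols, with no factorization. It fails by a power of $N$ from four symbols onward.

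### 3.3 Delayed Conversions

Suppose a conversion occurs with probability $f(x)\le1/2$, where $f$ belongs to a finite class $\mathcal F$ with $|\mathcal F|\ge2$. A conversion is reported within the first $a$ coordinates with known probability $W(a)$, where $W(D+1)=1$. Failures are never reported, so the only proxy is the absence of a report so far. Let $n_*=\min\{n\ge1:nW(n)\ge1\}$.

**Corollary 3.** *We have $\mathcal R_\beta=\widetilde O(n_*(\beta+\ln|\mathcal F|))$. For $\mathcal F=\{1/4,1/2\}^N$ and $T\ge Nn_*$, we have $\mathcal R_0=\Omega(n_*\ln|\mathcal F|)$.*

For uniform reporting times, $n_*=\lceil\sqrt{D+1}\rceil$, although the average report takes about $D/2$ rounds.

## 4. Related Work

Weinberger and Ordentlich (2002) and Joulani et al. (2013) analyze delay without proxies. Following Mann et al. (2019), Vernade et al. (2020) and Esposito et al. (2023) study bandits in which one immediate state mediates the loss. Zhang et al. (2026) treat progressively revealed feedback with a Bayesian filter and bound the Bayesian regret. Flaspohler et al. (2021) give adversarial guarantees in terms of the accuracy of hints. These works analyze particular relations between early and late feedback, while Theorem 1 takes the relation as an input.

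Conditional independence is the surrogacy criterion of Prentice (1989). The conversion model of Section 3.3 follows Chapelle (2014) and Vernade et al. (2017). Gaikwad (2026) proposes a complexity measure for delayed and censored labels. Foster et al. (2024) use delayed online learning to turn offline estimates into online ones.

Definition 1 builds on the trees of Littlestone (1988) and their scale-sensitive versions (Rakhlin et al., 2015; Jia et al., 2025). Its new ingredient is the timing condition (B2). The trade-off between $\varepsilon$ and $\delta$ is analogous to the Hellinger modulus of Donoho and Liu (1991).

Our proofs use several known devices. Experts indexed by their mistakes are due to Ben-David et al. (2009). Letting such experts read large labels from the data, rather than guess them, follows Hanneke et al. (2023). The fast module combines the test statistic of Baraud and Birgé (2018) with the update of Cesa-Bianchi et al. (2007). We also use Hedge (Freund and Schapire, 1997) with the interleaving of Weinberger and Ordentlich, the method of Lepski (1990) for combining accuracies, and moment-matching priors (Lepski et al., 1999).

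## 5. Discussion

When the misspecification budget is at least the entropy, one dimension describes the value of any system of proxies for a binary outcome, up to logarithms. The division into a fast module and a slow module, proposed by Mann et al. for factored models, remains nearly optimal in this generality. In our construction, the slow module reads estimated proxy *distributions* and works on a ladder of time scales.

Three limitations remain. Algorithm 1 enumerates nets and experts, so it is not efficient in general. We have not optimized the exponent of $L$. Finally, we do not characterize every well-specified model, and Theorem 2 shows that doing so requires more information than the burst dimension contains.

## A. Analysis of the Burst Forecaster

Fix an environment satisfying Assumption 1 with parameter $\theta$, and write $\psi_t=\psi_\theta(x_t)$. None of the constructions below depends on $\theta$ or $\beta$.

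A quantity is *available in round $s$* if it is a function of the pairs $(x_t,\omega_t^{s-t})$ for $t\le\min\{s,T\}$. We allow $s>T$ in the analysis. Constants in $O(\cdot)$ are universal in Appendices A and B.

### A.1 The fast module

**Lemma 1.** *There are laws $Q_1,\dots,Q_T$ on $\Omega$ such that $Q_t^a$ is available in round $t+2a$ for every $a\ge0$, and $\Delta_t=h(Q_t,P_\theta(x_t))$ satisfies*

$$\mathbb E\sum_t\Delta_t^2\le B:=C_1L^2(\beta+H)$$

*for a universal constant $C_1\ge1$.*

*Proof.* Choose an $\eta$-net $\Theta_0$ with $\ln|\Theta_0|+T\eta^2\le H$.

*One prefix length.* Fix $k\in\{0,\dots,K\}$. In this step, all laws are marginals on prefixes of length $2^k$. Give each $\vartheta\in\Theta_0$ initial weight $1$. In step $t$, let $q=\widehat Q_{k,t}$ be the weighted average of the laws $P_\vartheta(x_t)$. Then multiply the weight of $\vartheta$ by $1+S_{t,\vartheta}/32$, where

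$$S_{t,\vartheta}=\frac{\sqrt{P_\vartheta(x_t)}-\sqrt q}{\sqrt{P_\vartheta(x_t)}+\sqrt q}\in[-1,1]$$

is evaluated at $\omega_t^{2^k}$, with $0/0=0$. The estimate $\widehat Q_{k,t}$ is available in round $t+2^k$.

For $q>0$, the map $p\mapsto1-2\sqrt q/(\sqrt p+\sqrt q)$ is concave and vanishes at $p=q$. Where $q=0$, all the statistics vanish. By Jensen's inequality, the total weight never increases. Let $\vartheta$ be a net point within $\eta$ of $\theta$, and write $S_t=S_{t,\vartheta}$. Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$,

$$\sum_t\big(S_t-S_t^2/32\big)\le32\ln|\Theta_0|.\tag{3}$$

Condition on everything before $\omega_t$ is drawn, and view $S=S_t$ as a function of the prefix. Let $\mathbf a,\mathbf b,\mathbf c$ be the square roots of $P_\vartheta(x_t)$, $q$ and $P_t$. Put $u=\|\mathbf a-\mathbf b\|$ and $\rho=\|\mathbf c-\mathbf a\|$. Subtracting $\frac14\sum(\mathbf a^2-\mathbf b^2)=0$ gives

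$$\sum\mathbf a^2S=\sum\frac{(\mathbf a-\mathbf b)^2(3\mathbf a+\mathbf b)}{4(\mathbf a+\mathbf b)}\ge\frac{u^2}4.$$

Moreover, $\|\mathbf aS\|\le u$ and $\|\mathbf cS\|\le u+\rho$. By Cauchy–Schwarz, $|\sum(\mathbf c^2-\mathbf a^2)S|\le\rho(2u+\rho)$. Using $2\rho u\le u^2/16+16\rho^2$, we obtain

$$\sum\mathbf c^2\Big(S-\frac{S^2}{32}\Big)\ge\frac{u^2}4-2\rho u-\rho^2-\frac{u^2+\rho^2}{16}\ge\frac{u^2}8-18\rho^2.$$

Now take expectations in (3) and use $\rho\le h(P_t,P_\theta(x_t))+\eta$. The errors $\Delta_{k,t}=h(\widehat Q_{k,t},P_\theta(x_t)^{2^k})\le u+\eta$ then satisfy

$$\mathbb E\sum_t\Delta_{k,t}^2=O(\beta+H).\tag{4}$$

*Making the estimates consistent.* Fix $t$ and write $P=P_\theta(x_t)$. Set $G_0=\widehat Q_{0,t}$. For $k\ge1$, let $G_k$ have marginal $G_{k-1}$ on prefixes of length $2^{k-1}$. Given such a prefix, let it follow the conditional law under $\widehat Q_{k,t}$, chosen arbitrarily on null prefixes. Then

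$$h(G_k,\widehat Q_{k,t})=h\big(G_{k-1},\widehat Q_{k,t}^{\,2^{k-1}}\big)\le h\big(G_{k-1},P^{2^{k-1}}\big)+\Delta_{k,t}.$$

Hence $h(G_k,P^{2^k})\le h(G_{k-1},P^{2^{k-1}})+2\Delta_{k,t}$. Set $Q_t=G_K$. We get $\Delta_t\le2\sum_k\Delta_{k,t}$, so the error bound follows from (4), Cauchy–Schwarz and $K=O(L)$.

For $1\le a\le2^K$, the marginal $Q_t^a$ is determined by $G_k$ for the least $k$ with $2^k\ge a$, and this $k$ has $2^k\le2a$. The cases $a=0$ and $a>2^K$ are immediate. ∎

### A.2 Experts that report late

Let $\Gamma$ be the set of multiples of $\varepsilon$ in $[0,\pi/2]$. An *expert* $\xi$ produces a report $\xi_t\in[0,\pi/2]$ for each round $t$. It *errs* in round $t$ if $|\xi_t-\psi_t|>4\varepsilon$.

**Lemma 2.** *Let $d=\dim(\varepsilon,\delta,n)$. There is a family of at most $(1+T|\Gamma|)^d$ experts whose reports for round $t$ are available in round $t+2n-2$. On every realization, some member errs in at most $2nd+|\{t:\Delta_t>\delta\}|$ rounds.*

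*Proof. An auxiliary game.* The $j$th *query* consists of an instance $\bar x_j$ and, for each $i\le j$, a law $U_{i,j}$ on prefixes of length $(j-i+1)n-1$. It is followed by a label $c_j\in\Gamma$. A *position* is a sequence of $j\ge0$ labeled queries. It is *legal* if there are $\vartheta\in\Theta$ and laws $R_1,\dots,R_j$ on $\Omega$ such that, for all $i\le l\le j$,

$$R_i^{(l-i+1)n-1}=U_{i,l},\qquad h(R_i,P_\vartheta(\bar x_i))\le\delta,\qquad|\psi_\vartheta(\bar x_i)-c_i|\le\varepsilon.$$

Prefixes of legal positions are legal.

Consider complete binary trees of continuations of a position, in which each internal node carries one query and two labels at least $4\varepsilon$ apart, and every leaf is legal. The *rank* of a legal position is the largest depth of such a tree. Illegal positions have rank $-1$.

Every such tree gives a burst tree of the same depth. To see this, discard the initial position, assign the bit $+1$ to the larger label, and use the midpoint of the two labels as the threshold. At each leaf, take the witnesses of legality. Condition (B3) follows from the separation of the labels. Conditions (B1) and (B2) hold because the query and the pair of labels at a node depend only on earlier bits. Thus every rank is at most $d$.

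Given a position and a new query, define the *guess* to be a label that maximizes the resulting rank, with ties broken by a fixed rule. Suppose a label at least $4\varepsilon$ from the guess leads to rank $r\ge0$. Then the guess leads to rank at least $r$, so the original position has rank at least $r+1$. Therefore a legal label at least $4\varepsilon$ from the guess strictly lowers the rank.

*The experts.* An expert is indexed by a list $(t_1,c_1),(t_2,c_2),\dots$ of at most $d$ pairs in $\{1,\dots,T\}\times\Gamma$ with $t_{i+1}\ge t_i+2n$. There are at most $(1+T|\Gamma|)^d$ such lists.

For round $t$, let $j$ be the number of listed times before $t$. If $j\ge1$ and $t<t_j+2n$, the expert reports $0$. Otherwise it sets $\tau_i=t_i$ for $i\le j$ and $\tau_{j+1}=t$, and forms the queries

$$\bar x_l=x_{\tau_l},\qquad U_{i,l}=Q_{\tau_i}^{(l-i+1)n-1}\qquad(i\le l\le j+1).$$

It labels the first $j$ queries by $c_1,\dots,c_j$ and reports the guess for the last. Since $\tau_i\le t-2n(j+1-i)$, Lemma 1 makes every $U_{i,l}$ available by round

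$$\tau_i+2(j-i+2)n-2\le t+2n-2.$$

*A good expert.* Build a list by scanning $t=1,\dots,T$. Append $t$ if it is at least $2n$ after the last listed time (if any), $\Delta_t\le\delta$, and the guess differs from $\psi_t$ by more than $4\varepsilon$. Its label is $\psi_t$ rounded down to $\Gamma$.

All the resulting positions are legal, with witnesses $\theta$ and $R_i=Q_{t_i}$. Each appended label differs from the guess by more than $3\varepsilon$, and hence by at least $4\varepsilon$, since both lie in $\Gamma$. Each addition therefore lowers the rank, and the list has at most $d$ entries. Its expert can err only in the intervals $[t_i,t_i+2n)$ or when $\Delta_t>\delta$. ∎

### A.3 Removing the lag

We use the following form of Hedge. Suppose that losses lie in $[0,1]$ and that the losses of round $t$ are available in round $t+\lambda$. Run one copy of exponential weights, with prior $\pi$ and rate $\gamma$, on each residue class modulo $\lambda$. Let $\widehat\Lambda$ be the total loss of the mixtures and $\Lambda_\xi$ the total loss of expert $\xi$. On every realization and for every $\xi$,

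$$\widehat\Lambda\le(1+\gamma)\Lambda_\xi+\lambda(1+1/\gamma)\ln\frac1{\pi(\xi)}.\tag{5}$$

Indeed, $e^{-\gamma\ell}\le1-(1-e^{-\gamma})\ell$ on $[0,1]$, so each copy satisfies $\pi(\xi)e^{-\gamma\Lambda_\xi}\le\exp(-(1-e^{-\gamma})\widehat\Lambda)$ on its own rounds. Use $1-e^{-\gamma}\ge\gamma/(1+\gamma)$ and sum over the copies.

**Lemma 3.** *Let $\kappa=8K+4$. For each $\varepsilon\in\mathcal S$ there are numbers $g_t^\varepsilon\in[0,\pi/2]$, available in round $t$, such that*

$$\mathbb E\,\big|\{t:|g_t^\varepsilon-\psi_t|>\kappa\varepsilon\}\big|=O(L^3m),\qquad m=\frac{B+V(B)}{\varepsilon^2}.$$

*Proof. Pools.* Let $n_k=2^k$. For $k<K$, the pool at level $k$ is the disjoint union, over $\delta\in\mathcal S$, of the families of Lemma 2 with $n=n_k$.

If $\dim(\varepsilon,\delta,n_k)=0$ for some $\delta\in\mathcal S$, the *default* expert is the only member of the family for the largest such $\delta$. Otherwise the default is arbitrary. The prior $\pi_k$ picks the default with probability $1-1/T$. With the remaining probability, it picks a uniform $\delta$ and then a uniform member of that family.

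Level $K$ has the single expert $\psi(Q_t)$. Since $n_K\ge D+2$, the reports at every level $k\le K$ are available in round $t+2n_k-2$.

*On-time versions.* Put $r_k=(8k+4)\varepsilon$. To each expert $\xi$ we attach distributions $\mu_t^\xi$ on $\Gamma$ that are available in round $t$. At level $0$, $\mu_t^\xi$ is the point mass at $\xi_t$. For $\zeta$ at level $k+1$, run Hedge over level $k$ with prior $\pi_k$, rate $1/K$, lag $4n_k$ and losses

$$\ell_t(\xi)=\mu_t^\xi\{u:|u-\zeta_t|>r_k+4\varepsilon\}.$$

Let $\mu_t^\zeta$ be the resulting mixture of the $\mu_t^\xi$. Let $g_t^\varepsilon$ be a median of the distribution at level $K$.

*Comparators.* We may assume $m<T$, since otherwise the claim is trivial. Let $\delta$ be the largest element of $\mathcal S$ with $B/\delta^2>m$. It exists because the smallest element has $B/\delta^2\ge T$. It is less than $1$ because $B\le m$. Maximality then gives $B/\delta^2\le4m$.

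Write $d_k=\dim(\varepsilon,\delta,n_k)$. By (2), $\min\{T,B/\delta^2,n_kd_k\}\le m$. The first two entries exceed $m$, so $n_kd_k\le m$.

At each level we choose an expert $\xi^k$ and let $b_k$ count its errors. Lemma 1 gives $\mathbb E|\{t:\Delta_t>\delta\}|\le4m$.

- If $k<K$ and $d_k\ge1$, take the good expert of Lemma 2 for $\delta$. Then $\mathbb Eb_k\le6m$ and $n_k\ln(1/\pi_k(\xi^k))=O(n_kd_kL)=O(Lm)$.
- If $k<K$ and $d_k=0$, take the default. Its slack is at least $\delta$, so $\mathbb Eb_k\le4m$. Also $n_k\ln(1/\pi_k(\xi^k))\le2(D+1)/T\le3m$.
- At level $K$, an error implies $\Delta_t>\varepsilon$ by (1), so $\mathbb Eb_K\le B/\varepsilon^2\le m$.

These choices may depend on the realization, which (5) permits.

*Recursion.* Let $M_k=\sum_t\mu_t^{\xi^k}\{u:|u-\psi_t|>r_k\}$, so that $M_0=b_0$. Consider the Hedge algorithm attached to $\xi^{k+1}$, in a round where $\xi^{k+1}$ does not err. By the triangle inequality, the loss of $\xi^k$ is at most that round's summand in $M_k$. Likewise, the summand in $M_{k+1}$ is at most the loss of the mixture. Hence (5) gives

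$$M_{k+1}\le b_{k+1}+\Big(1+\frac1K\Big)(M_k+b_{k+1})+4n_k(K+1)\ln\frac1{\pi_k(\xi^k)}.$$

Since $(1+1/K)^K\le e$, we obtain $\mathbb EM_K=O(K^2Lm)=O(L^3m)$. Every round in which the median is more than $r_K=\kappa\varepsilon$ from $\psi_t$ contributes at least $1/2$ to $M_K$. ∎

## B. Proof of Theorem 1

**Upper bound.** Let $I_t^\varepsilon=[g_t^\varepsilon-\kappa\varepsilon,\ g_t^\varepsilon+\kappa\varepsilon]\cap[0,\pi/2]$. Note that $I_t^1=[0,\pi/2]$. Algorithm 1 intersects these intervals in decreasing order of $\varepsilon$ and takes $g_t$ in the last nonempty intersection.

Let $\varepsilon_t$ be the smallest element of $\mathcal S$ such that $\psi_t\in I_t^\varepsilon$ for all $\varepsilon\ge\varepsilon_t$ in $\mathcal S$. Both $g_t$ and $\psi_t$ lie in $I_t^{\varepsilon_t}$, so $|g_t-\psi_t|\le2\kappa\varepsilon_t$. Either $\varepsilon_t=\min\mathcal S\le T^{-1/2}$, or $\psi_t\notin I_t^{\varepsilon_t/2}$. Therefore

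$$|g_t-\psi_t|^2\le\frac{4\kappa^2}T+16\kappa^2\sum_{\varepsilon\in\mathcal S}\varepsilon^2\,\mathbb I\{\psi_t\notin I_t^\varepsilon\}.$$

By Lemma 3, $\mathbb E\sum_t|g_t-\psi_t|^2=O(L^6(B+V(B)))$.

Clipping moves a Bernoulli law by at most $2/T$ in squared Hellinger distance. With (1), this gives

$$h^2(v_t,p_t)\le3\big(h^2(P_t,P_\theta(x_t))+|g_t-\psi_t|^2+2/T\big).$$

We use the inequality $\mathrm{KL}(P\|Q)\le(2+\ln A)h^2(P,Q)$, valid whenever $P\le AQ$ pointwise (Yang and Barron, 1998, Lemma 4). Here $A=T$, so

$$\mathbb E\,\mathrm{Regret}_T=O\big(L^7(B+V(B))\big).$$

The bound follows from $B=C_1L^2(\beta+H)$ and $V(B)\le C_1L^2V(\beta+H)$.

**Lower bound.** We use $\mathrm{KL}\ge h^2$, $\mathrm{TV}\le h$, and the subadditivity of $h^2$ over product laws.

*Step 1: $\mathcal R_\beta\ge\frac{\ln2}2\beta$.* Fix $x$ and $\theta$. Independently in each round, with probability $\beta/(2T)$, replace $P_\theta(x)$ by a point mass on a record whose outcome is chosen by a fair coin. Since $h^2\le2$, Assumption 1 holds. Each replaced round has expected regret at least $\ln2$.

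*Step 2: the burst experiment.* Take an $(\varepsilon,\delta,n)$-burst tree of depth $d\ge1$. Its existence implies $\varepsilon\le\pi/4$. Draw $\sigma$ uniformly. In rounds $(i-1)n+1,\dots,in$, present the tree's instance $x_i$ and draw independent records from $R_i$.

During burst $j$, a record from burst $i\le j$ is visible to length at most $(j-i+1)n-1$. By (B1) and (B2), the law of everything the forecaster sees depends only on $\sigma_1,\dots,\sigma_{j-1}$. So for each round $t$ of burst $j$, the event

$$E_t=\{\sigma_j(\psi(p_t)-s_j)\le0\}$$

has probability at least $1/2$. On $E_t$, condition (B3) gives $|\psi(p_t)-\psi_{\theta(\sigma)}(x_j)|\ge\varepsilon$.

*Step 3: $\mathcal R_\beta=\Omega(V(\beta))$ for $\beta\ge1$.* Put $m=\min\{T,\beta/\delta^2,nd\}$. If $\delta>\varepsilon/3$, then $\varepsilon^2m\le9\beta$, and Step 1 suffices.

Otherwise $m\ge1$. Run the burst experiment for $\lfloor m\rfloor$ rounds and follow $P_{\theta(\sigma)}$ afterwards. For each $\sigma$, this environment uses budget at most $m\delta^2\le\beta$. By (1), $\psi(R_j)$ is within $\delta/0.9\le\varepsilon/2$ of $\psi_{\theta(\sigma)}(x_j)$. On $E_t$, round $t$ therefore has regret at least $(0.45\varepsilon)^2$. Averaging over $\sigma$ gives $\mathcal R_\beta=\Omega(\varepsilon^2m)$.

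*Step 4: $\mathcal R_0=\Omega(V(1))$.* Put $m=\min\{T,1/\delta^2,nd\}$ and $m'=\lceil m/16\rceil$. Present the same instances for $m'$ rounds, but draw all records from the model with parameter $\theta(\sigma)$.

For each $\sigma$, the law of the first $m'-1$ records differs from that in Step 2 by at most $\delta\sqrt{m'-1}\le1/4$ in total variation. Hence $E_t$ has probability at least $1/4$ for every $t\le m'$. The expected regret is at least $m'(0.9\varepsilon)^2/4$.

Finally, $\mathcal R_\beta\ge\mathcal R_0$ and $V(\beta+1)\le2V(\max\{\beta,1\})$, which proves the lower bound. For $\beta\ge H$ we have $V(\beta+H)\le2V(\beta)$, which proves the last statement. ∎

## C. Synthetic Prediction Task: Proof of Theorem 2

Let $k=\lceil\log_2(2N)\rceil$ and $\gamma=1/(2k\sqrt n)$. A parameter consists of a bit $b$ and integers $j_1,\dots,j_N\in\{0,\dots,k\}$, all congruent to $b$ modulo $2$. At instance $x$, the proxy $z_0\in\{\pm1\}$ has mean $\gamma j_x$. The outcome $z_D$ is independent of the proxy and equals $1$ with probability $1/4+b/2$.

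The *large* model contains all these parameters. The *small* model contains those with $j_1=\dots=j_N$. Both have $H\le1+N\ln(k+1)$.

**Equal dimensions.** The first split of a burst tree determines $b$, and hence every outcome probability. No tree therefore has depth two. A tree of depth one involves a single instance, at which the two models offer the same set of laws. So their burst dimensions agree.

**The small model.** Estimate the common $j$ by rounding the empirical proxy mean to a multiple of $\gamma$. Predict $1/4$ or $3/4$ according to its parity. By Hoeffding's inequality, the estimate in round $t$ is wrong with probability at most $2e^{-(t-1)\gamma^2/8}$. The regret is $O(\gamma^{-2})=O(n\ln^2N)$.

**The large model.** Draw $b$ uniformly. Given $b$, draw the $j_x$ independently, with probabilities $2^{1-k}\binom kj$ on the integers of parity $b$. Present each instance $n$ times. Since $D=T$, no outcome arrives in time.

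Let $m_l^{(b)}=\mathbb E[(\gamma j_x)^l\mid b]$. The identity $\sum_j(-1)^j\binom kjj^l=0$ for $l<k$ shows that $m_l^{(0)}=m_l^{(1)}$ for $l<k$. For every $l$, these moments differ by at most $(k\gamma)^l$.

Given $b$, the $n$ proxies $u_1,\dots,u_n$ of one instance have density

$$\sum_{A\subseteq\{1,\dots,n\}}m_{|A|}^{(b)}\prod_{i\in A}u_i$$

with respect to the uniform law. By Parseval's identity, the squared $L^2$ distance between the two densities is at most

$$\sum_{l\ge k}(nk^2\gamma^2)^l=\tfrac43\,4^{-k}.$$

Their total variation distance is thus at most $2^{-k}\le1/(2N)$. Over all $N$ instances it is at most $1/2$. In every round, thresholding the forecast at $1/2$ therefore misidentifies $b$ with probability at least $1/4$. The regret is $\Omega(Nn)$. ∎

## D. Proofs of the Corollaries

**Lemma 4.** *Let $\Phi$ be a finite set of functions $\varphi(x,Q)$. Suppose that for every $\theta$ there is $\varphi\in\Phi$ such that $|\varphi(x,Q)-\psi_\theta(x)|<\varepsilon$ whenever $h(Q,P_\theta(x)^{n-1})\le\delta$. Then $\dim(\varepsilon,\delta,n)\le\log_2|\Phi|$.*

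*Proof.* Two sign sequences that first differ at index $i$ share $x_i$, $s_i$ and $R_i^{n-1}$. By (B3) and data processing, their functions take values on opposite sides of $s_i$ at $(x_i,R_i^{n-1})$. Hence the $2^d$ sequences have distinct functions. ∎

Taking $\Phi$ to be the tables on $\mathcal X$ whose entries are multiples of $\varepsilon/2$ in $[0,\pi/2]$ gives

$$\dim(\varepsilon,\delta,n)=O(|\mathcal X|\ln(2/\varepsilon))\qquad(\varepsilon\le1).\tag{6}$$

The dimension is zero for $\varepsilon>1$. It is also zero when $n\ge D+2$ and $\delta\le\varepsilon/3$, by taking $\varphi(x,Q)=\psi(Q)$. In (2), terms with $\delta>\varepsilon/3$ are at most $9\beta$, and terms with $\varepsilon<T^{-1/2}$ are at most $1$.

**Proof of Corollary 1.** It remains to consider $\delta\le\varepsilon/3$ and $n\le D+1$. If $a_j<n$ and $\rho_j\le\varepsilon/2$, apply Lemma 4 to the functions $\varphi(x,Q)=\psi(\mathbb E_Qg)$ for $g\in\mathcal G_j$. By data processing and (1), the error is at most $\rho_j+\delta/0.9<\varepsilon$. ∎

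**Proof of Corollary 2.** Constants may depend on $k$. Covering the table entry by entry gives $H=O(NL)$.

For the upper bound, let $n\ge2$, $\delta\le\varepsilon/3$ and $T^{-1/2}\le\varepsilon\le1$. Under $h$, the proxy simplex is an orthant of a $k$-dimensional sphere. Partition it into $O(\varepsilon^{-k})$ cells of diameter at most $\varepsilon/4$.

For each $\theta$, the map $P_\theta(x)^1\mapsto\psi_\theta(x)$ extends to a 1-Lipschitz function from the simplex to $[0,\pi/2]$. On each cell, replace this function by its value at a fixed representative, rounded down to a multiple of $\varepsilon/4$. Evaluated at $Q^1$, the result has error at most $\varepsilon/3+\varepsilon/4+\varepsilon/4<\varepsilon$. Lemma 4 and (6) give

$$\dim(\varepsilon,\delta,n)=O\big(L\min\{N,\varepsilon^{-k}\}\big).$$

We have $\varepsilon^2\min\{N,\varepsilon^{-k}\}\le\max\{1,N^{1-2/k}\}$. Using (6) for $n=1$, we conclude that

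$$V(H)=\widetilde O\big(N+D\max\{1,N^{1-2/k}\}\big).$$

For the lower bound we give three trees. Each has $\delta=0$, thresholds $\pi/4$, and outcomes independent of the proxies.

1. Take $n=1$, depth $N$ and $\varepsilon=1/2$. Item $i$ emits one of two proxy symbols deterministically, according to $\sigma_i$, and has $\psi=\pi/4+\sigma_i/2$.
2. Take $n=D+1$, depth $1$ and $\varepsilon=1/2$. All items have one fixed proxy law and $\psi=\pi/4+\sigma_1/2$.
3. Take $n=D+1$, depth $N$ and $\varepsilon=c_kN^{-1/k}$ for a small constant $c_k\le1/2$. Give the items fixed proxy laws that are pairwise at least $2\varepsilon$ apart. Item $i$ has $\psi=\pi/4+\sigma_i\varepsilon$.

Each table satisfies the Lipschitz condition. In each tree, $R_i$ depends only on $\sigma_i$, and $R_i^{n-1}$ does not depend on $\sigma$, so (B2) holds. Since $T\ge N(D+1)$, we obtain $V(1)=\Omega(N+D+DN^{1-2/k})$. Theorem 1 completes the proof. ∎

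**Proof of Corollary 3.** Lemma 4 gives $\dim(\varepsilon,\delta,n)\le\log_2|\mathcal F|$ for all parameters.

For $n>n_*$, put $w=W(n-1)\ge1/n_*$. Let $q$ be the probability under $Q$ that the prefix contains a report, and define

$$\varphi(x,Q)=\arcsin\min\{\sqrt{q/w},\,1/\sqrt2\}.$$

If $h(Q,P_f(x)^{n-1})\le\delta$, then $|\sqrt q-\sqrt{f(x)w}|\le\delta$. Since $\arcsin$ is $\sqrt2$-Lipschitz on $[0,1/\sqrt2]$, the error of $\varphi$ is at most $\delta\sqrt{2n_*}$. The dimension is therefore zero for $n>n_*$ and $\delta\le\varepsilon/(2\sqrt{n_*})$. It follows that

$$V(\beta)\le4n_*\beta+n_*\log_2|\mathcal F|.$$

Theorem 1, with $H\le1+\ln|\mathcal F|$, gives the upper bound.

For the lower bound, draw $f$ uniformly from $\{1/4,1/2\}^N$ and present each item for $n_*$ consecutive rounds. During an item's burst, the expected number of its reports that become visible is at most $\frac12(n_*-1)W(n_*-1)<\frac12$. Under either value of $f(x)$, no report is seen with probability at least $1/2$. On that event, the forecasts depend only on data from other items, which are independent of this item's value and records. Each of the $Nn_*$ rounds therefore has expected regret $\Omega(1)$. ∎
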